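\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Creg}{C_{\mathrm{reg}}}

\title{Sharp Rates for Residual Minimisation with Exact Boundary Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much approximation power is lost when Dirichlet data are built into a neural network ansatz for residual minimisation. The usual construction multiplies the network by a smooth distance function, and its existing analysis loses one derivative of the solution. For solutions in $H^r$, $r>2$, in dimension $d\ge2$, we prove the $H^2$ rate $n^{-(r-2)/d}$ for networks of size $n$ with a smooth activation and for deep $\mathrm{ReLU}^2$ networks. For shallow $\mathrm{ReLU}^k$ networks we prove the rate $n^{-\alpha}$ with $\alpha=\min\{(r-2)/(d+\frac1{k-1}),\,k-1\}$. This exponent is sharp whenever the boundary has a flat piece, even if all weights are free and unbounded. Multiplication by a distance function thus costs exactly $1/(k-1)$ of a dimension. Finally, we give an ansatz with exact boundary values that inherits the unconstrained Sobolev rates of every architecture.
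\end{abstract}

\section{Introduction}

Training a neural network on the residual of a differential equation goes back to \cite{DP}, and is now widely used under the name of physics informed neural networks \cite{RPK}. A network does not satisfy a boundary condition by itself. The condition is therefore either penalised or built into the ansatz, as proposed in \cite{LLF} and developed in \cite{BN,SS}.

M\"uller and Zeinhofer \cite{MZ} proved that the second choice leads to a quasi-optimal estimate in $H^2$, whereas a loss with an $L^2$ boundary penalty controls only the $H^{1/2}$ error. Their bound involves the best approximation error of the \emph{constrained} class, and they leave open how large this error is.

Our main contribution is to turn their estimate into explicit rates (Theorem~\ref{thm:upper}) and to prove a matching lower bound for shallow $\mathrm{ReLU}^k$ networks (Theorem~\ref{thm:lower}). For these networks the usual way of imposing boundary values lowers the order of convergence. We then modify the ansatz so that the estimate of \cite{MZ} holds with a best approximation error of the \emph{unconstrained} class (Theorem~\ref{thm:reflection}).

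\subsection{Physics informed neural networks with exact boundary values}

Let $u_f$ solve
\begin{equation}\label{eq:dir}
-\Delta u=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega,
\end{equation}
on a smooth bounded domain $\Omega\subseteq\R^d$. Let $\{u_\theta\mid\theta\in\Theta\}\subseteq H^2(\Omega)$ consist of functions with trace $g$, and set
\[
\mathcal L(\theta)=\norm{\Delta u_\theta+f}_{L^2(\Omega)}^2,\qquad \delta=\mathcal L(\theta)-\inf_\Theta\mathcal L .
\]
Elliptic regularity gives $\norm{u_\theta-u_f}_{H^2(\Omega)}\le \Creg\sqrt{\mathcal L(\theta)}$, and hence
\begin{equation}\label{eq:cea}
\norm{u_\theta-u_f}_{H^2(\Omega)}\le \Creg\sqrt\delta+\Creg\sqrt d\,\inf_{\tilde\theta\in\Theta}\norm{u_{\tilde\theta}-u_f}_{H^2(\Omega)} .
\end{equation}
Up to the form of the constants, this is the main theorem of \cite{MZ}. It was extended to other linear equations in \cite{ZMM}.

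\paragraph{The product ansatz.}
The standard class with exact boundary values is
\begin{equation}\label{eq:product}
u_\theta=L\,v_\theta+G,
\end{equation}
where $v_\theta$ is a network, $G$ extends $g$, and $L$ is a smooth substitute for the distance to $\partial\Omega$. The closest earlier analysis of \eqref{eq:product} is due to Tepakbong, Fan, Zhou and Zhou \cite{TFZZ}. For solutions in $C^{s+1,\kappa}$ with an integer $s\ge3$, they show that $(u_f-G)/L\in C^s$ if $\nabla L\neq0$ on $\partial\Omega$. They then approximate this quotient by shallow $\mathrm{ReLU}^2$ or by $\tanh$ networks, and they also bound the sampling error.

The division costs one derivative. For $u_f\in H^r$, combining it with the usual unconstrained rates gives the exponent $(r-3)/d$, and no rate at all if $r\le3$. We obtain the following exponents $\alpha$ in the $H^2$ rate $n^{-\alpha}$, for all $r>2$ unless stated otherwise.
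\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
ansatz & networks of size $n$ & exponent\\ \hline
product & smooth activation, or deep $\mathrm{ReLU}^2$ & $\frac{r-2}{d}$\\
product & shallow $\mathrm{ReLU}^k$ & $\min\big\{\frac{r-2}{d+1/(k-1)},\,k-1\big\}$\\
reflected & shallow $\mathrm{ReLU}^k$, $r\le k+\frac{d+1}2$ & $\frac{r-2}{d}$
\end{tabular}
\end{center}
The second exponent is strictly larger than $(r-3)/d$ until it reaches the saturation value $k-1$. It cannot be improved on any domain whose boundary has a flat piece. The third is the exponent of unconstrained networks \cite{LMX}. As in \cite{MZ}, we work with the population loss.

\paragraph{Origin of the tools.}
Approximation of full order by a boundary function times a polynomial or a spline is classical, see \cite{Kh,HRW}. Lemma~\ref{lem:poly} is a Sobolev version of this, proved by a commutator estimate of Friedrichs type. Lemma~\ref{lem:ridge} combines Petrushev's ridge decomposition \cite{Pe} with random approximation in the spirit of Maurey and Makovoz \cite{Ma}. The lower bound views a shallow network as a measure on the space of hyperplanes, as in \cite{OWSS}. It also uses an absorption argument familiar from \cite{DS} and the two constants theorem for Hardy spaces. The ansatz of Section~\ref{sec:reflection} is related to the method of images and to the subtraction of boundary values used in \cite{DZ}. Its analysis adapts the extension operator of Hestenes \cite{He}.

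\subsection{Organisation}
Section~\ref{sec:product} treats the product ansatz, with the upper bounds in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. The reflected ansatz is the subject of Section~\ref{sec:reflection}.

\subsection{Notation}
We write $H^r_D(\Omega)=H^r(\Omega)\cap H^1_0(\Omega)$. The open ball with centre $x$ and radius $\rho$ is $B(x,\rho)$, and $B=B(0,1)$. The Fourier transform is $\widehat F(\xi)=\int F(x)e^{-i\xi\cdot x}\,\mathrm dx$. Its support is called the spectrum of $F$, and $\langle\xi\rangle=1+|\xi|$. The $C^m$ norm is the supremum of all derivatives up to order $m$. The symbol $\lesssim$ denotes an inequality up to a constant that is independent of the network, its size and the scale parameters of the proof. The letter $C$ denotes such a constant.

For an activation $\sigma$ we set
\[
\Sigma_n^\sigma=\Big\{\sum_{i=1}^n c_i\,\sigma(w_i\cdot x+b_i)\ \Big|\ w_i\in\R^d,\ b_i,c_i\in\R\Big\}.
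\]
For $\sigma(s)=s_+^k$ we write $\Sigma_n^k$. Throughout, $k\ge2$ is an integer, so that $\Sigma^k_n\subseteq H^2(\Omega)$, and
\[
p=k-1 .
\]

\section{Rates for the Product Ansatz}\label{sec:product}

\subsection{$H^2$ estimates in terms of the network size}\label{sec:upper}

\begin{setting}\label{set:main}
Let $d\ge2$, let $\Omega\subseteq\R^d$ be a bounded domain with $C^\infty$ boundary and let $r>2$ be real. In \eqref{eq:dir} let $f\in H^{r-2}(\Omega)$, and let $g$ be the trace of $G\in H^r(\Omega)$. Let $L\in C^\infty(\overline\Omega)$ be positive in $\Omega$, with $L=0$ and $\nabla L\ne0$ on $\partial\Omega$. We put
\[
\alpha_k=\min\Big\{\frac{r-2}{d+\frac1{k-1}},\ k-1\Big\}.
\]
\end{setting}

By elliptic regularity, $u_f-G\in H^r_D(\Omega)$ and
\begin{equation}\label{eq:reg}
\norm{u_f-G}_{H^r(\Omega)}\lesssim\norm f_{H^{r-2}(\Omega)}+\norm G_{H^r(\Omega)} .
\end{equation}
After a translation and a dilation we assume in this subsection that $\overline\Omega\subseteq B(0,1/4)$. The first lemma shows that the derivative lost in the division by $L$ affects the size of the approximants, but not their accuracy.

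\begin{lemma}\label{lem:poly}
Let $u\in H^r_D(\Omega)$ have norm at most one. There are polynomials $P_j$ of degree at most $20\cdot2^j$, $j\ge0$, such that with $P_{-1}=0$
\[
\norm{u-LP_j}_{H^2(\Omega)}\lesssim2^{-j(r-2)},\qquad \norm{P_j-P_{j-1}}_{L^2(B)}\lesssim2^{-j(r-1)} .
\]
\end{lemma}

\begin{proof}
Extend $L$ to a function in $C_c^\infty(\R^d)$. Extend $u$ boundedly to $H^r(\R^d)$, with support in a small neighbourhood of $\overline\Omega$ in which $L$ vanishes only on $\partial\Omega$. In normal coordinates $(\pi,t)\in\partial\Omega\times\R$ near the boundary, $L/t$ is smooth and nonzero, and
\[
u(\pi,t)/t=\int_0^1(\partial_tu)(\pi,st)\,\mathrm ds .
\]
The dilation $t\mapsto st$ acts on $H^{r-1}(\partial\Omega\times\R)$ with norm $\lesssim s^{-1/2}$. This is clear for integer orders and follows by interpolation otherwise. Hence $v=u/L$ satisfies $\norm v_{H^{r-1}(\R^d)}\lesssim1$.

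Let $\psi\in C_c^\infty(B(0,2))$ be real, even and equal to one on $B$. For $\lambda\ge1$ let $\psi_\lambda(D)$ be the Fourier multiplier with symbol $\psi(\cdot/\lambda)$, and put $v_\lambda=\psi_\lambda(D)v$. Then
\[
Lv_\lambda-u=\big(\psi_\lambda(D)-1\big)u+\big(Lv_\lambda-\psi_\lambda(D)(Lv)\big).
\]
The first term has $H^2$ norm $\lesssim\lambda^{2-r}$. The second has the Fourier transform
\[
(2\pi)^{-d}\int\widehat L(\xi-\eta)\big(\psi(\eta/\lambda)-\psi(\xi/\lambda)\big)\widehat v(\eta)\,\mathrm d\eta ,
\]
and we have
\[
\langle\xi\rangle^2\,|\psi(\eta/\lambda)-\psi(\xi/\lambda)|\,\langle\eta\rangle^{1-r}\lesssim\lambda^{2-r}\langle\xi-\eta\rangle^{r}.
\]
Indeed, if $|\xi-\eta|\le\lambda/2$, the difference is $\lesssim|\xi-\eta|/\lambda$ and vanishes unless $\lambda/2\le|\eta|\le3\lambda$. If $|\xi-\eta|>\lambda/2$, it vanishes unless $|\xi|\le 5|\xi-\eta|$. Young's inequality now gives $\norm{Lv_\lambda-u}_{H^2}\lesssim\lambda^{2-r}$. Moreover, $\norm{v_{2\lambda}-v_\lambda}_{L^2}\lesssim\lambda^{1-r}$.

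For $\lambda=2^j$ let $P_j$ be the Taylor polynomial of $v_\lambda$ at the origin of degree $m=20\lambda$. Expanding $e^{i\xi\cdot x}$ in the Fourier inversion formula, we find
\[
\norm{v_\lambda-P_j}_{C^2(B)}\lesssim\lambda^{2+d/2}\frac{(2\lambda)^{m-1}}{(m-1)!}\lesssim e^{-\lambda}.
\]
Both assertions follow.
\end{proof}

\begin{lemma}\label{lem:ridge}
Let $P$ be a polynomial of degree at most $m$, where $m\ge1$, and let $M\ge1$. There are $n\lesssim m^dM$ and $v\in\Sigma_n^k$ with
\[
\norm{P-v}_{H^2(\Omega)}\lesssim m^2M^{-p}\norm P_{L^2(B)} .
\]
\end{lemma}

\begin{proof}
Let $V_l\subseteq L^2(B)$ be the space of polynomials of degree at most $l$ that are orthogonal to all polynomials of lower degree. Let $\Pi_l$ be the orthogonal projection onto $V_l$ and $d_l=\dim V_l\lesssim(l+1)^{d-1}$. Let $U_l$ be the Gegenbauer polynomial $C_l^{d/2}$, normalised so that $x\mapsto U_l(\omega\cdot x)$ has norm one in $L^2(B)$ for $\omega\in\mathbb S^{d-1}$. By \cite{Pe}, this function lies in $V_l$ and
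\[
\Pi_lP(x)=d_l\int_{\mathbb S^{d-1}}A_l(\omega)U_l(\omega\cdot x)\,\mathrm d\omega,\qquad A_l(\omega)=\int_BP(x)U_l(\omega\cdot x)\,\mathrm dx,
\]
where $\mathrm d\omega$ is the uniform probability measure. In particular $\norm{\Pi_lP}^2_{L^2(B)}=d_l\int A_l^2\,\mathrm d\omega$.

By \cite{BRV} there is a set $X\subseteq\mathbb S^{d-1}$, with $|X|$ comparable to $m^{d-1}$, such that averaging over $X$ integrates all polynomials of degree at most $2m$ exactly. For $Q_\omega=|X|^{-1}\sum_{l\le m}d_lA_l(\omega)U_l$ we obtain $P(x)=\sum_{\omega\in X}Q_\omega(\omega\cdot x)$ and
\begin{equation}\label{eq:stable}
\sum_{\omega\in X}\norm{Q_\omega}_{L^2(-\frac12,\frac12)}^2\lesssim\sum_{\omega\in X}\int_BQ_\omega(\omega\cdot x)^2\,\mathrm dx=\sum_{l\le m}\frac{d_l}{|X|}\norm{\Pi_lP}_{L^2(B)}^2\lesssim\norm P_{L^2(B)}^2 .
\end{equation}

We approximate each $Q=Q_\omega$ on $I=(-\frac14,\frac14)$ by an unbiased random spline. Expansion in Legendre polynomials gives $\int_{-1}^1(1-s^2)^j|Q^{(j)}|^2\le(2m)^{2j}\int_{-1}^1|Q|^2$ for every polynomial of degree at most $m$. After rescaling, this yields
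\[
\norm{Q^{(j)}}_{L^2(I)}\le(5m)^j\norm Q_{L^2(-\frac12,\frac12)}\quad\text{for all }j\ge0 .
\]
Let $\beta_0$ be one minus the sum of the unit point masses at the integers. Let $\beta_{l+1}$ be the periodic primitive of $\beta_l$ with mean zero, so that $|\beta_l|\le1$ for $l\ge1$. Put $\eta=1/(10mM)$, let $\vartheta$ be uniformly distributed on $[0,1]$, and define the finite sums
\[
e_i(s)=\sum_{j\ge0}\binom{i-k-1}{j}\eta^{k+1-i+j}\,Q^{(k+1+j)}(s)\,\beta_{k+1-i+j}(s/\eta-\vartheta),\qquad 0\le i\le k+1 .
\]
Pascal's rule gives $e_i'=e_{i+1}$, and $e_{k+1}=Q^{(k+1)}\beta_0(\cdot/\eta-\vartheta)$. Thus $(Q-e_0)^{(k+1)}$ is a combination of point masses on a grid of width $\eta$. On $I$, every polynomial of degree at most $k$ is a combination of $k+1$ neurons. Hence $Q-e_0$ agrees on $I$ with a network of $\lesssim mM$ neurons.

Since $k\ge2$, the functions $e_0,e_1,e_2$ have expectation zero, and
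\[
\norm{e_0}_{H^2(I)}\lesssim\eta^{k-1}m^{k+1}\sum_{j\ge0}(j+1)^k2^{-j}\norm Q_{L^2(-\frac12,\frac12)}\lesssim m^2M^{-p}\norm Q_{L^2(-\frac12,\frac12)} .
\]
Choose the shifts $\vartheta$ independently for the different $\omega\in X$, and add the resulting ridge functions. The mixed terms in the expected squared $H^2(\Omega)$ error vanish. By \eqref{eq:stable}, some realisation satisfies the asserted bound.
\end{proof}

\begin{theorem}\label{thm:upper}
In Setting~\ref{set:main} let $u_\theta=Lv_\theta+G$, where $v_\theta$ ranges over one of the following classes:
\begin{itemize}
\item[(a)] $\Sigma_n^\sigma$, where $\sigma\in C^\infty(\R)$ is not a polynomial;
\item[(b)] $\mathrm{ReLU}^2$ networks of any depth with at most $n$ nonzero weights;
\item[(c)] $\Sigma_n^k$.
\end{itemize}
Then, for every $\theta$,
\[
\norm{u_\theta-u_f}_{H^2(\Omega)}\le\Creg\sqrt\delta+Cn^{-\alpha}\big(\norm f_{H^{r-2}(\Omega)}+\norm G_{H^r(\Omega)}\big),
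\]
with $C$ independent of $n,\theta,f,G$. Here $\alpha=(r-2)/d$ in the cases (a) and (b). In the case (c), $\alpha=\alpha_k$ if $r\ne d(k-1)+3$, and every $\alpha<\alpha_k$ is admissible if $r=d(k-1)+3$.
\end{theorem}

\begin{proof}
By \eqref{eq:cea} and \eqref{eq:reg}, it suffices to show $\inf_\theta\norm{u-Lv_\theta}_{H^2(\Omega)}\lesssim n^{-\alpha}$ for large $n$ and $u$ in the unit ball of $H^r_D(\Omega)$. Let $P_j$ be as in Lemma~\ref{lem:poly}.

For (a) we use the argument of \cite{Mh}. There is $b$ with $\sigma^{(j)}(b)\ne0$ for all $j\ge0$, see \cite{Pi}. For a multi-index $\beta$, the derivative $\partial_w^\beta\sigma(w\cdot x+b)$ at $w=0$ equals $\sigma^{(|\beta|)}(b)x^\beta$. If $|\beta|\le m$, it is the $C^2(\overline\Omega)$ limit of difference quotients with $w\in\eta\{0,\dots,m\}^d$ as $\eta\to0$. So all polynomials of degree at most $m$ lie in the closure of $\Sigma^\sigma_{(m+1)^d}$. For (b), these polynomials are represented exactly with $\lesssim m^d$ nonzero weights \cite{LTY}. In both cases we take $P_j$ with $2^{jd}$ comparable to $n$.

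For (c), suppose first that $\gamma=\frac12|r-2-(dp+1)|$ is positive. Fix $J\in\mathbb N$. For $0\le j\le J$ put $\varpi_j=2^{\gamma(J-j)}$ if $r-2<dp+1$, and $\varpi_j=2^{\gamma j}$ otherwise. Apply Lemma~\ref{lem:ridge} to $P_j-P_{j-1}$ with
\[
M_j^p=2^j\,2^{(J-j)(r-2)}\,\varpi_j,
\]
and let $v$ be the sum of the resulting networks. Then
\[
\norm{u-Lv}_{H^2(\Omega)}\lesssim2^{-J(r-2)}+\sum_{j\le J}2^{-j(r-3)}M_j^{-p}=2^{-J(r-2)}\Big(1+\sum_{j\le J}\varpi_j^{-1}\Big)\lesssim2^{-J(r-2)} .
\]
The number of neurons is at most a constant times
\[
\sum_{j\le J}2^{jd}M_j=2^{J(r-2)/p}\sum_{j\le J}\big(2^{j(dp+1-(r-2))}\varpi_j\big)^{1/p}\lesssim2^{J\max\{dp+1,\,r-2\}/p}=2^{J(r-2)/\alpha_k}.
\]
This gives the exponent $\alpha_k$. If $\gamma=0$, we decrease $r$ slightly.
\end{proof}

\begin{remark}
\leavevmode
\begin{itemize}
\item[(i)] The theorem covers $2<r<3$, where $(u_f-G)/L$ need not lie in $H^2(\Omega)$.
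\item[(ii)] The equation enters only through \eqref{eq:cea} and \eqref{eq:reg}. All our results therefore hold, with other constants, for uniquely solvable elliptic Dirichlet problems of second order with smooth coefficients.
\item[(iii)] We assert no bounds on the weights, and we make no claim of optimality in the cases (a) and (b).
\end{itemize}
\end{remark}

\subsection{Failure of the unconstrained rate for shallow $\mathrm{ReLU}^k$ networks}\label{sec:lower}

We now show that the term $1/(k-1)$ in $\alpha_k$ is necessary.

\begin{theorem}\label{thm:lower}
In Setting~\ref{set:main} suppose that $\partial\Omega$ contains a nonempty relatively open subset of a hyperplane. For every $\varepsilon>0$ there is $c>0$ with the following property. For each $n\ge1$ there is $u\in H^r_D(\Omega)$ with $\norm u_{H^r(\Omega)}=1$ and
\[
\norm{u-Lv}_{H^2(\Omega)}\ge c\,n^{-\alpha_k-\varepsilon}\quad\text{for all }v\in\Sigma_n^k .
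\]
In particular, taking $f=-\Delta u$ and $G=0$ shows that Theorem~\ref{thm:upper}(c) fails for every $\alpha>\alpha_k$.
\end{theorem}

The function $u/L$ will oscillate with wavelength $h$ in a boundary layer of width about $h$. To approximate $u$, a network has to reproduce this oscillation while being smaller by a factor of about $h$ in the interior. The neurons that cross the layer extend into the interior, and cancelling them there requires about $h^{-1/p}$ neurons in each of $h^{-d}$ cells of the space of hyperplanes.

The proof rests on three lemmas. The first limits the cancellation within one cell.

\begin{lemma}\label{lem:sums}
Let $S(\tau)=\sum_jc_je^{-i\tau s_j}$, with $c_j\in\mathbb C$ and $s_j\in\R$, have at most $N$ terms. For every $R>0$,
\[
|S(0)|^2\le\frac{C}{R}\int_{|\tau|>R}|S(\tau)|^2\Big(1+\frac{|\tau|}{NR}\Big)^{-2k}\mathrm d\tau ,
\]
where $C$ depends only on $k$.
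\end{lemma}

\begin{proof}
Mollify the indicator function of the $1/(4NR)$-neighbourhood of the points $s_j$ at the scale $1/(4NR)$. This gives $\varphi\in C_c^\infty(\R)$ with $0\le\varphi\le1$, $\varphi(s_j)=1$, $|\supp\varphi|\le1/R$ and $|\varphi^{(k)}|\lesssim(NR)^k$. Therefore
\[
S(\tau_0)=\frac1{2\pi}\int\widehat\varphi(\tau_0-\tau)S(\tau)\,\mathrm d\tau,\qquad|\widehat\varphi|\le\frac1R,\qquad\int|\widehat\varphi(\tau)|^2\Big(2+\frac{|\tau|}{NR}\Big)^{2k}\mathrm d\tau\lesssim\frac1R .
\]
Choose $\tau_0$ to maximise $|S|$ on $[-R,R]$. The range $|\tau|\le R$ contributes at most $|S(\tau_0)|/\pi$ and can be absorbed on the left. On the remaining range we apply the Cauchy--Schwarz inequality.
\end{proof}

The second lemma will dispose of the few cells that contain many neurons.

\begin{lemma}\label{lem:hardy}
Let $\Lambda>0$, let $F\in L^2(\R)$ have spectrum in $(-\infty,\Lambda]$, and let $F_0$ be its part with spectrum in $[0,\Lambda]$. If $E\subseteq\R$ is measurable, $0<\beta<1$ and $\Lambda|E|\log(1/\beta)\le1$, then
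\[
\norm{F_0}_{L^2(\R)}\le e^2\big(\norm F_{L^2(\R\setminus E)}+\beta\norm F_{L^2(\R)}\big).
\]
\end{lemma}

\begin{proof}
The function $F_1(s)=e^{i\Lambda s}F(-s)$ lies in the Hardy space of the upper half plane. Let $O$ be the bounded outer function with boundary modulus $\beta$ on $-E$ and $1$ elsewhere. The Poisson kernel at height $1/\Lambda$ is at most $\Lambda/\pi$, so $|O(\cdot+i/\Lambda)|\ge e^{-1}$. The shift by $i/\Lambda$ multiplies $\widehat F_1(\tau)$ by $e^{-\tau/\Lambda}$, and it is a contraction on the Hardy space. Hence, with norms in $L^2(\R)$,
\[
\norm{F_0}\le e\norm{F_1(\cdot+i/\Lambda)}\le e^2\norm{(OF_1)(\cdot+i/\Lambda)}\le e^2\norm{OF_1}.\qedhere
\]
\end{proof}

The third lemma takes the place of a bound on the weights. We write $x=(x',z)\in\R^{d-1}\times\R$ and associate to $q=(a,b)\in\R^{d-1}\times\R$ the hyperplane $H_q=\{z=a\cdot x'+b\}$.

\begin{lemma}\label{lem:tame}
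Let $U\subseteq(-1,1)^d$ be open, let $A\ge\max\{n,2\}$, and let
\begin{equation}\label{eq:form}
v(x)=P(x)+\frac1{k!}\sum_{i=1}^nc_i\,(z-a_i\cdot x'-b_i)_+^k ,
\end{equation}
where $P$ is a polynomial of degree at most $k$, $c_i\in\mathbb C$, and the points $q_i=(a_i,b_i)$ are distinct with $|q_i|\le A$. Let $\varphi\in C^{k+2}(\R^d)$. Suppose that for every $q\in\supp\varphi$ there is $x\in H_q$ with $B(x,1/A)\subseteq U$. Then
\[
\Big|\sum_{i=1}^nc_i\varphi(q_i)\Big|\le A^C\norm\varphi_{C^{k+2}}\norm v_{L^2(U)},
\]
where $C$ depends only on $d$ and $k$.
\end{lemma}

\begin{proof}
For $j\ge0$ put $\rho_j=2^{-j}/(8dA^2)$. Join two of the points $q_i$ if their distance is at most $\rho_j$, and call the connected components $j$-clusters. They have diameter at most $n\rho_j$, they are nested, and for large $j$ they are single points. Fix a point $q_K$ in each cluster $K$. Only clusters contained in a $0$-cluster that meets $\supp\varphi$ are relevant. For a relevant $j$-cluster $K$ and a multi-index with $|\beta|\le k+1$ we claim
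\begin{equation}\label{eq:moments}
\Big|\sum_{q_i\in K}c_i(q_i-q_K)^\beta\Big|\le A^C\rho_j^{|\beta|-k-1}\norm v_{L^2(U)} .
\end{equation}

Choose $q_*\in\supp\varphi$ in the $0$-cluster containing $K$, and choose $x_*=(x_*',z_*)\in H_{q_*}$ with $B(x_*,1/A)\subseteq U$. Let $D=B(x_*',1/(8A^2))$ and $I=(z_*-\frac1{2A},z_*+\frac1{2A})$, so that $D\times I\subseteq U$. Put $z_i(x')=q_i\cdot(x',1)$. For $q_i\in K$ and $x'\in D$ we have $|z_i(x')-z_*|\le1/(4A)$.

If $q_i\in K$ and $q_{i'}\notin K$, the modulus of the affine function $z_i-z_{i'}$ has supremum $\gtrsim\rho_jA^{-2}$ on $D$. Let $\rho=c\rho_jA^{-4}$ with $c=c(d)$ small. Then $|z_i-z_{i'}|\le\rho$ holds on a set of measure at most $|D|/(4n^2)$. Together with Chebyshev's inequality, this gives a set $D'\subseteq D$ with $|D'|\ge|D|/2$ on which all these differences exceed $\rho$ and
\[
\norm{v(x',\cdot)}_{L^2(I)}\le2|D|^{-1/2}\norm v_{L^2(U)} .
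\]
For $x'\in D'$ take $\zeta\in C_c^\infty(I)$ that equals one at the points $z_i(x')$ with $q_i\in K$, is supported within distance $\rho$ of them, and satisfies $|\zeta^{(m)}|\lesssim\rho^{-m}$ for $m\le k+1$. The distribution $\partial_z^{k+1}v(x',\cdot)$ consists of the masses $c_i$ at the points $z_i(x')$. We test it with $\zeta(z)(z-q_K\cdot(x',1))^l$, where $l\le k+1$, and integrate by parts. This gives
\[
\Big|\sum_{q_i\in K}c_i\big((q_i-q_K)\cdot(x',1)\big)^l\Big|\le A^C\rho_j^{l-k-1}\norm v_{L^2(U)}\quad\text{for }x'\in D'.
\]
The sum is a polynomial in $x'$ of degree at most $l$. Its coefficients are the moments in \eqref{eq:moments} with $|\beta|=l$, multiplied by $l!/\beta!$. By the Remez inequality \cite{BG}, the supremum of such a polynomial on a ball is at most $C(d,k)$ times its supremum on any subset of half the measure. Its coefficients are at most $A^C$ times its supremum on $D$. This proves \eqref{eq:moments}.

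Let $T_K$ be the Taylor polynomial of $\varphi$ at $q_K$ of degree $k+1$. Let $T_K^+$ be the corresponding polynomial for the $(j-1)$-cluster containing $K$, with $T_K^+=0$ if $j=0$. Telescoping gives
\[
\sum_ic_i\varphi(q_i)=\sum_{j\ge0}\ \sum_{K\text{ relevant $j$-cluster}}\ \sum_{q_i\in K}c_i\,(T_K-T_K^+)(q_i).
\]
By Taylor's theorem, the coefficient of $(q-q_K)^\beta$ in $T_K-T_K^+$ is at most $A^C\rho_j^{k+2-|\beta|}\norm\varphi_{C^{k+2}}$. By \eqref{eq:moments}, level $j$ contributes at most $nA^C\rho_j\norm\varphi_{C^{k+2}}\norm v_{L^2(U)}$. Summing over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We begin with the saturation bound. Take $u=Lv_0$, where $v_0\in C_c^\infty(\Omega)$ equals $z^{k+1}$ on a cube. On a segment in direction $z$, the function $\partial_z^2v$ is a piecewise polynomial of degree at most $k-2$ with at most $n+1$ pieces. A piece of length $s$ contributes $\gtrsim s^{2k-1}$ to the squared $L^2$ norm of $\partial_z^2(v_0-v)$. By convexity, $\norm{u-Lv}_{H^2(\Omega)}\gtrsim n^{-p}$. It remains to prove the bound with $(r-2)/(d+1/p)$ in place of $\alpha_k$.

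After a similarity transformation we may assume $\Omega\cap(-3,3)^d=(0,3)\times(-3,3)^{d-1}$. We write
\[
x=(t,y,z),\qquad x'=(t,y),\qquad q=(a_t,a_y,b),
\]
and we denote the variable dual to $q$ by $\xi=(\xi_t,\xi_y,\tau)$. The components $y,a_y,\xi_y$ are absent if $d=2$. Fix $0<\varepsilon<1/(4d)$, and for small $h>0$ put
\[
\Lambda=h^{-\varepsilon},\qquad\ell=\Lambda h,\qquad N=h^{-1/p},\qquad\kappa=h^{p+(d-1)/2},\qquad J=h\Lambda^{-d}.
\]
Constants may depend on $\varepsilon$, and $O(h^\infty)$ means $O(h^M)$ for every $M$.

\medskip\noindent
\textbf{Claim.} \emph{For small $h$ there is a complex valued $u\in H^r_D(\Omega)$ with $\norm u_{H^r(\Omega)}\lesssim\kappa\ell h^{2-r}$ such that $\norm{u-Lv}_{H^2(\Omega)}>\kappa J$ for every shallow $\mathrm{ReLU}^k$ network $v$ with complex outer weights and at most $N\ell^{-d}\Lambda^{-3}$ neurons.}
\medskip

The claim implies the theorem. Given a large $n$, choose $h$ with $2n=N\ell^{-d}\Lambda^{-3}=h^{-d-1/p+(d+3)\varepsilon}$. The real or the imaginary part of $u$ has $H^2$ distance at least $\kappa J/2$ from $L\Sigma_n^k$. After normalisation in $H^r$, this distance is $\gtrsim h^{r-2+(d+1)\varepsilon}$, and $\varepsilon$ is arbitrary. Small $n$ are covered by monotonicity.

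\medskip\noindent
\emph{Step 1: the target.}
Fix a nonzero $\Phi\in C_c^\infty(B(0,\frac1{16d}))$ and let
\[
F(q)=\Phi(q)\exp\Big(\frac ih\big(b+\ell a_t+\tfrac12|a_y|^2\big)\Big).
\]
By a \emph{wave} we mean a function of the same form whose amplitude is supported in $\supp\Phi$ and is bounded in every $C^m$, uniformly in $h$. Thus $h\partial_b$ and $\Lambda^{-1}\partial_{a_t}$ map waves to waves. Integration by parts shows that the Fourier transform of a wave is $O(h^M\langle\xi\rangle^{-M})$, for every $M$, outside
\[
Z=\big\{|\xi_t-\Lambda|\le\Lambda/2,\ |h\xi_y|\le1/8,\ |h\tau-1|\le1/8\big\}.
\]
Define $\mathcal RF(x)=\int F(a,z-a\cdot x')\,\mathrm da$. The Fourier transform of $\mathcal RF$ in $z$ is $\widehat F(\tau x',\tau)$. The substitution $\xi=\tau(x',1)$ has
\begin{equation}\label{eq:jac}
\mathrm d\xi=|\tau|^{d-1}\,\mathrm d\tau\,\mathrm dx' .
\end{equation}
Hence $\mathcal R$ maps a wave to a function of norm $\lesssim h^{(d-1)/2}$ in $L^2((-2,2)^d)$. We set
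\[
v^*=h^{k+2}\mathcal R(\partial_bF),\qquad\mu^*=h^{k+2}\partial_b^{k+2}F .
\]
Then $\mu^*$ is a wave with $\norm{\mu^*}_{L^2}\to\norm\Phi_{L^2}>0$ as $h\to0$, and $\partial_z^{k+1}v^*=\mathcal R\mu^*$. The $a_t$ derivative of $F(a,z-a\cdot x')$ has integral zero, so $tv^*=h^{k+2}\mathcal R(\partial_{a_t}F)$. Using $\nabla\mathcal RF=\mathcal R((-a,1)\partial_bF)$, we obtain
\[
\norm{v^*}_{H^j((-2,2)^d)}\lesssim\kappa h^{2-j},\qquad\norm{tv^*}_{H^j((-2,2)^d)}\lesssim\kappa\ell h^{2-j}
\]
for integers $j\ge0$, and by interpolation for $j=r$. Let $u=\zeta Lv^*$, where $\zeta\in C_c^\infty((-2,2)^d)$ equals one on $[-1,1]^d$. Since $L/t$ is smooth and positive on $[0,2]\times[-2,2]^{d-1}$, the function $u$ satisfies the required bound in $H^r$.

\medskip\noindent
\emph{Step 2: general position.}
Suppose that a network $v$ with $n\le N\ell^{-d}\Lambda^{-3}$ neurons satisfies $\norm{u-Lv}_{H^2(\Omega)}\le\kappa J$. On $\Omega_1=(0,1)\times(-1,1)^{d-1}$ we have $\norm{t(v-v^*)}_{H^2(\Omega_1)}\lesssim\kappa J$. Therefore
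\[
\norm{t\,\partial_z^2(v-v^*)}_{L^2(\Omega_1)}\lesssim\kappa J,\qquad\norm{v-v^*}_{H^2(\Omega_1\cap\{t>\ell/32\})}\lesssim\ell^{-3}\kappa J .
\]
Neurons whose hyperplane misses $(-2,2)^d$ are polynomials there. Let $(\omega_i',\omega_{i,z})$ be unit normals of the other hyperplanes. The set of $\gamma$ in the ball $B(0,h^5)\subseteq\R^{d-1}$ with $|\omega_{i,z}+\gamma\cdot\omega_i'|\le s$ has relative measure $\lesssim sh^{-5}$. So some $\gamma$ in this ball satisfies $|\omega_{i,z}+\gamma\cdot\omega_i'|\gtrsim h^5/n$ for all $i$.

We replace $v$ by $v(x'+\gamma z,z)$ and work on $U=(\frac{\ell}{16},\frac78)\times(-\frac78,\frac78)^{d-1}$. Since $(-s)_+^k=(-1)^{k+1}s_+^k+(-s)^k$, the new $v$ has the form \eqref{eq:form} on $U$, with $|q_i|\le h^{-C}$, after merging equal $q_i$. The shear changes $v^*$ by $\lesssim h^5\norm{v^*}_{H^3}\lesssim\kappa J$ in $H^2(U)$. The additional terms from the chain rule for $v-v^*$ are $\lesssim h^5\ell^{-3}\kappa J$. Hence the new $v$ satisfies
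\begin{equation}\label{eq:weighted}
\norm{t\,\partial_z^2(v-v^*)}_{L^2(U)}\lesssim\kappa J,\qquad\norm v_{L^2(U)}\lesssim h^{-3}.
\end{equation}

Let $\mu$ be the measure with mass $c_i$ at $q_i$, and let $\nu=\mu-\mu^*\mathrm dq$. Computing $\partial_z^{k+1}(v-v^*)$ gives
\begin{equation}\label{eq:duality}
\iint\Psi(x',a\cdot x'+b)\,\mathrm dx'\,\mathrm d\nu(q)=(-1)^p\int_U\partial_z^2(v-v^*)\,\partial_z^p\Psi\,\mathrm dx\quad\text{for }\Psi\in C_c^\infty(U).
\end{equation}
Call $\varphi$ \emph{admissible} if every $H_q$ with $q\in\supp\varphi$ contains the centre of a ball of radius $\ell/16$ in $U$. Lemma~\ref{lem:tame} yields
\begin{equation}\label{eq:tame}
\Big|\int\varphi\,\mathrm d\mu\Big|+\Big|\int\varphi\,\mathrm d\nu\Big|\lesssim h^{-C}\norm\varphi_{C^{k+2}}\quad\text{for admissible }\varphi .
\end{equation}
Fix $\chi\in C_c^\infty(B(0,\frac1{4d}))$ equal to one on $\supp\Phi$. For $q\in\supp\chi$ and $x'\in[-1,1]^{d-1}$ we have $|a\cdot x'+b|\le1/4$. In particular, all functions supported in $\supp\chi$ are admissible. We put $S=\widehat{\chi\mu}$ and $S^*=\widehat{\mu^*}$, so that
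\begin{equation}\label{eq:growth}
\widehat{\chi\nu}=S-S^*,\qquad|S(\xi)|\lesssim h^{-C}\langle\xi\rangle^{k+2}.
\end{equation}
We also fix an even $w\in C_c^\infty(B(0,2))$ that equals one on $B$.

\medskip\noindent
\emph{Step 3: passing to the space of hyperplanes.}
Let $t_0\in\{\ell/4,1/4\}$ and $D(t_0)=[t_0,\frac34]\times[-\frac34,\frac34]^{d-2}$. We show that, for $\lambda\ge1/(2h)$,
\begin{equation}\label{eq:transfer}
\int_{D(t_0)}\int_{\lambda\le|\tau|\le4\lambda}|(S-S^*)(\tau x',\tau)|^2\,\mathrm d\tau\,\mathrm dx'\lesssim\Big(\frac{\lambda^p\kappa J}{t_0}\Big)^2 .
\end{equation}
Let $\psi$ be an even Schwartz function on $\R$ such that $\widehat\psi$ equals one for $1\le|\tau|\le4$ and is supported in $\{\frac12\le|\tau|\le5\}$. The function
\[
Y(x)=\int\chi(q)\,\lambda\psi\big(\lambda(z-a\cdot x'-b)\big)\,\mathrm d\nu(q)
\]
has the Fourier transform $\widehat\psi(\tau/\lambda)(S-S^*)(\tau x',\tau)$ in $z$. So it suffices to bound $Y$ in $L^2(D(t_0)\times\R)$. For $|z|>1/2$, the estimate \eqref{eq:tame} gives $Y(x)=O((\lambda|z|)^{-M})$ for every $M$. From now on let $x'\in D(t_0)$ and $|z|\le1/2$.

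The functions
\[
\Xi_x(a,s)=\chi(a,z-a\cdot x'+s/\lambda)\,\psi(s)
\]
form a bounded set in the Schwartz space and vanish for $|a|\ge1$. Apply a fixed smooth Fourier multiplier in $s$ that equals one on $\supp\widehat\psi$ and is supported in $\{\frac14\le|\tau|\le6\}$, and call the result $\Xi_x^0$. The multiplier leaves every $s^j\psi(s)$ unchanged. Taylor expansion of $\chi$ in $s/\lambda$ therefore shows that $\Xi_x-\Xi_x^0=O(\lambda^{-\infty})$ in the Schwartz space. Define $K_x$ by
\[
\widehat{K_x}(-\tau a,\tau)=\int\Xi_x^0(a,s)e^{-i\tau s}\,\mathrm ds\quad(\tau\ne0),\qquad\widehat{K_x}(\cdot,0)=0 .
\]
The functions $\widehat{K_x}$ are bounded in $C_c^\infty(\R^d)$. Taking Fourier transforms in $s$ shows that
\[
\int K_x(\tilde x',a\cdot\tilde x'+s)\,\mathrm d\tilde x'=\Xi_x^0(a,s).
\]
Set $\Psi_x(\tilde x)=\lambda^dK_x(\lambda(\tilde x-x))\,w(16(\tilde x-x)/\ell)$, which is supported in $B(x,\ell/8)$. The discarded part $K_x^1=K_x\,(1-w(16\,\cdot/(\lambda\ell)))$ is $O(\lambda^{-\infty})$ in the Schwartz space, because $\lambda\ell\gtrsim\lambda^\varepsilon$. With $s=\lambda(a\cdot x'+b-z)$ we have
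\[
\chi(q)\lambda\psi(s)-\int\Psi_x(\tilde x',a\cdot\tilde x'+b)\,\mathrm d\tilde x'=\lambda(\Xi_x-\Xi_x^0)(a,s)+\lambda\int K_x^1(\tilde x',a\cdot\tilde x'+s)\,\mathrm d\tilde x'.
\]
As a function of $q$, the left side is admissible, since $B(x,3\ell/16)\subseteq U$. The right side is $O(\lambda^{-\infty})$ in $C^{k+2}(\R^d)$. Thus \eqref{eq:duality} and \eqref{eq:tame} give
\[
|Y(x)|\lesssim\lambda^p\int_{B(x,\ell/8)}\frac{\lambda^d\,|\partial_z^2(v-v^*)(\tilde x)|}{(1+\lambda|\tilde x-x|)^{d+1}}\,\mathrm d\tilde x+O(\lambda^{-\infty}).
\]
On $B(x,\ell/8)$ the first coordinate is at least $t_0/2$. Young's inequality and \eqref{eq:weighted} prove \eqref{eq:transfer}.

\medskip\noindent
\emph{Step 4: cells with few neurons.}
Let $m$ be smooth, supported in $\{|\xi_t|,|\xi_y|,|\tau-1|\le\frac14\}$ and equal to one on $\{|\xi_t|,|\xi_y|,|\tau-1|\le\frac18\}$. Define $W$ by $\widehat W(\xi)=m(h\xi)S(\xi)$. By \eqref{eq:growth}, $\norm W_{L^2}\le h^{-C_1}$ for a constant $C_1$. The set of crowded cells is
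\[
E=\big\{q\in\R^d\ \big|\ B(q,2\ell)\text{ contains more than $N$ of the points }q_i\big\}.
\]
It has measure $|E|\lesssim n\ell^d/N\le\Lambda^{-3}$. We show that
\begin{equation}\label{eq:offE}
\norm W_{L^2(\R^d\setminus E)}^2\lesssim\Lambda^{-d}.
\end{equation}
Put $S_q(\xi)=\sum_ic_i\chi(q_i)\,w((q_i-q)/\ell)\,e^{-i\xi\cdot q_i}$, and let $\check m$ be the inverse Fourier transform of $m$. Then
\[
W(q)-(2\pi)^{-d}\int m(h\xi)S_q(\xi)e^{i\xi\cdot q}\,\mathrm d\xi=\int\chi(\tilde q)\Big(1-w\Big(\frac{\tilde q-q}\ell\Big)\Big)h^{-d}\check m\Big(\frac{q-\tilde q}h\Big)\mathrm d\mu(\tilde q).
\]
Since $\ell/h=h^{-\varepsilon}$, the estimate \eqref{eq:tame} shows that the right side is $O(h^M\langle q\rangle^{-M})$ for every $M$. Hence
\begin{equation}\label{eq:Wsup}
\norm W_{L^2(\R^d\setminus E)}^2\lesssim h^{-2d}\int_{\R^d\setminus E}\ \sup_{|\xi_0|\le2/h}|S_q(\xi_0)|^2\,\mathrm dq+O(h^\infty).
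\end{equation}

Let $R=C_0/h$, and for $j=1,2,4$ let
\[
\Gamma_j=\big\{\tau(x',1)\ \big|\ |x'-(\tfrac12,0)|\le j/16,\ |\tau|\ge R/j\big\}.
\]
We fix $C_0\ge2$ so large that $\xi_0+\Gamma_1\subseteq\Gamma_2$ whenever $|\xi_0|\le2/h$. For $q\notin E$, the sum $\tau\mapsto S_q(\xi_0+\tau(x',1))$ has at most $N$ terms. We apply Lemma~\ref{lem:sums} to it, average over $|x'-(\frac12,0)|\le\frac1{16}$ and use \eqref{eq:jac}. The result is
\begin{equation}\label{eq:cell}
\sup_{|\xi_0|\le2/h}|S_q(\xi_0)|^2\lesssim h\int_{\Gamma_2}|S_q(\xi)|^2\varrho(\xi)\,\mathrm d\xi,\qquad\varrho(\xi)=|\xi|^{1-d}\Big(1+\frac{h|\xi|}N\Big)^{-2k}.
\end{equation}
Plancherel's theorem in the variable $q$ gives
\[
\int_{\R^d}|S_q(\xi)|^2\,\mathrm dq=(2\pi)^{-d}\ell^{2d}\int|S(\xi+\eta)|^2|\widehat w(\ell\eta)|^2\,\mathrm d\eta .
\]
Let $\xi\in\Gamma_2$, and let $c>0$ be a small constant. If $|\eta|\le c|\xi|$, then $\xi+\eta\in\Gamma_4$ and $\varrho(\xi)\lesssim\varrho(\xi+\eta)$. If $|\eta|>c|\xi|$, then $\ell|\eta|\gtrsim|\eta|^\varepsilon$. By \eqref{eq:growth}, this second range contributes $O(|\xi|^{-M})$ for every $M$. Therefore
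\[
\int_{\R^d}\int_{\Gamma_2}|S_q|^2\varrho\,\mathrm d\xi\,\mathrm dq\lesssim\ell^d\int_{\Gamma_4}|S|^2\varrho\,\mathrm d\xi+O(h^\infty).
\]
The set $\Gamma_4$ is disjoint from $Z$, so we may replace $S$ by $S-S^*$ in the last integral. By \eqref{eq:jac} and by \eqref{eq:transfer} with $t_0=1/4$,
\[
\int_{\Gamma_4}|S-S^*|^2\varrho\,\mathrm d\xi\lesssim\kappa^2J^2\sum_{\lambda=4^jR/4,\ j\ge0}\lambda^{2p}\Big(1+\frac{h\lambda}N\Big)^{-2p-2}\lesssim\kappa^2J^2\Big(\frac Nh\Big)^{2p}=h^{d-1}N^{2p}J^2 .
\]
Together with \eqref{eq:Wsup} and \eqref{eq:cell}, this bounds the left side of \eqref{eq:offE} by a constant times
\[
h^{-2d}\cdot h\cdot\ell^d\cdot h^{d-1}N^{2p}J^2=\Lambda^dh^{-2}J^2=\Lambda^{-d}.
\]

\medskip\noindent
\emph{Step 5: the crowded cells.}
Suppose that $\xi=\tau(x',1)$ lies in the support of $m(h\,\cdot)$ and that $\xi_t\ge\Lambda/2$. Then $x'\in D(\ell/4)$ and $1/(2h)\le\tau\le2/h$. Moreover, $m(h\,\cdot)=1$ on $Z$. So \eqref{eq:transfer} with $t_0=\ell/4$ gives
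\[
\int_{\xi_t\ge\Lambda/2}|\widehat W-S^*|^2\,\mathrm d\xi\lesssim h^{1-d}\Big(\frac{h^{-p}\kappa J}{\ell}\Big)^2=\Lambda^{-2d-2}.
\]
Let $W_-$ be the part of $W$ with spectrum in $\{\xi_t\le2\Lambda\}$, and let $W_0$ be the part with spectrum in $\{\Lambda/2\le\xi_t\le2\Lambda\}$. The latter strip contains $Z$. Hence, as $h\to0$ and uniformly in $v$,
\[
\norm{W-W_-}_{L^2}=o(1),\qquad\norm{W_0-\mu^*}_{L^2}=o(1).
\]
With \eqref{eq:offE} we also get $\norm{W_-}_{L^2(\R^d\setminus E)}=o(1)$.

Let $\mathcal G$ be the set of $(a_y,b)$ for which the line $\R\times\{(a_y,b)\}$ meets $E$ in a set of length at most $\Lambda^{-2}$. Since $|E|\lesssim\Lambda^{-3}$, the complement of $\mathcal G$ has measure $\lesssim\Lambda^{-1}$. On the lines in $\mathcal G$ we apply Lemma~\ref{lem:hardy} to $W_-$, with $2\Lambda$ in place of $\Lambda$ and with $\beta=h^{C_1+1}$. Its hypothesis holds for small $h$, because $\Lambda^{-1}\log(1/h)\to0$. Integrating over these lines, we obtain
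\[
\norm{W_0}_{L^2(\R\times\mathcal G)}\lesssim\norm{W_-}_{L^2(\R^d\setminus E)}+h=o(1).
\]
Thus $\norm{\mu^*}_{L^2(\R\times\mathcal G)}=o(1)$. On the other lines $\mu^*$ has squared norm $\lesssim\Lambda^{-1}$, since it is bounded and supported in $B$. So $\norm{\mu^*}_{L^2}=o(1)$. For small $h$ this contradicts Step 1, and the claim is proved.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} holds for every multiplier $L$ of Setting~\ref{set:main} and involves no restriction on the weights. Neither a better choice of $L$ within this class nor a better optimiser can therefore restore the unconstrained rate. Smooth convex domains with a flat piece are included. We do not know whether $\alpha_k$ is sharp on every smooth domain, or whether the factor $n^{-\varepsilon}$ can be removed.
\end{remark}

\section{Estimates for a Reflected Ansatz}\label{sec:reflection}

The loss in Theorem~\ref{thm:lower} can be avoided while keeping the boundary values exact. It suffices to evaluate the network at one more point.

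\begin{setting}\label{set:reflection}
Let $\Omega,r,f,G$ be as in Setting~\ref{set:main}. Choose $t_1>0$ such that the normal coordinates $(\pi,t)\in\partial\Omega\times(-2t_1,2t_1)$, with $t>0$ in $\Omega$, parametrise a tubular neighbourhood of $\partial\Omega$. Let $\Omega'=\Omega\cup\{-t_1/2<t\le0\}$, and let $\chi\in C_c^\infty(-t_1,t_1)$ equal one near zero. For $v\in H^2(\Omega')$ define $Tv$ on $\Omega$ by
\[
Tv(\pi,t)=v(\pi,t)-\chi(t)\,v(\pi,-t/2)\quad\text{for }0<t<t_1,
\]
and by $Tv=v$ elsewhere. For an arbitrary family $\{v_\theta\mid\theta\in\Theta\}\subseteq H^2(\Omega')$ we use the ansatz
\[
u_\theta=Tv_\theta+G .
\]
\end{setting}

The operator $T$ is bounded from $H^2(\Omega')$ to $H^2_D(\Omega)$, so every $u_\theta$ has the trace $g$.

\begin{theorem}\label{thm:reflection}
In Setting~\ref{set:reflection} there is $v_f\in H^r(\Omega')$, independent of the family $v_\theta$, such that
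\[
\norm{v_f}_{H^r(\Omega')}\le C\big(\norm f_{H^{r-2}(\Omega)}+\norm G_{H^r(\Omega)}\big)
\]
and, for every $\theta\in\Theta$,
\[
\norm{u_\theta-u_f}_{H^2(\Omega)}\le\Creg\sqrt\delta+C\inf_{\tilde\theta\in\Theta}\norm{v_{\tilde\theta}-v_f}_{H^2(\Omega')} .
\]
The constant $C$ depends only on $\Omega,r,t_1$ and $\chi$.
\end{theorem}

\begin{proof}
We construct a bounded right inverse $\mathcal E\colon H^r_D(\Omega)\to H^r(\Omega')$ of $T$. Fix an integer $m\ge r$ and solve the Vandermonde system
\[
\sum_{j=1}^m\gamma_j\,j^{-l}=\frac1{(-1)^l-2^{-l}},\qquad l=1,\dots,m .
\]
For $u\in H^1_0(\Omega)$ and $s>0$ put $w(\pi,s)=\chi(s)\sum_j\gamma_ju(\pi,s/j)$. Define
\[
\mathcal Eu(\pi,t)=\begin{cases}u(\pi,t)+\chi(t)\,w(\pi,t/2),&0<t<t_1,\\ w(\pi,-t),&-t_1/2<t<0,\end{cases}
\]
and $\mathcal Eu=u$ on the rest of $\Omega$. Then $T\mathcal Eu=u$.

Let $u\in H^j_D(\Omega)$ with an integer $1\le j\le m$. The function $\mathcal Eu$ is of class $H^j$ on either side of $\partial\Omega$. For $l<j$, the traces of its normal derivatives of order $l$ are $\partial_t^lu+2^{-l}\partial_s^lw$ from the inside and $(-1)^l\partial_s^lw$ from the outside. For $l\ge1$ they agree by the choice of the coefficients. For $l=0$ both vanish, because $u$ has trace zero. Hence $\mathcal E\colon H^j_D(\Omega)\to H^j(\Omega')$ is bounded.

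Subtracting the harmonic extension of the trace is a bounded projection of $H^s(\Omega)$ onto $H^s_D(\Omega)$ for all $s\ge1$. The spaces $H^s_D(\Omega)$ therefore form an interpolation scale, and $\mathcal E$ is bounded for the order $r$ as well.

Put $v_f=\mathcal E(u_f-G)$. The first assertion follows from \eqref{eq:reg}. Since $u_{\tilde\theta}-u_f=T(v_{\tilde\theta}-v_f)$, the second follows from \eqref{eq:cea}.
\end{proof}

\begin{remark}
\leavevmode
\begin{itemize}
\item[(i)] Every rate for the unconstrained approximation of $H^r$ balls in $H^2$ carries over to residual minimisation with exact boundary values, with the same architecture and the same bounds on the weights. For example, \cite[Theorem 2.2]{LMX} gives
\[
\inf_{v\in\Sigma_n^k}\norm{v-v_f}_{H^2(\Omega')}\lesssim n^{-(r-2)/d}\norm{v_f}_{H^r(\Omega')}\quad\text{for }2<r\le k+\tfrac{d+1}2 .
\]
In this range, and on the domains of Theorem~\ref{thm:lower}, the reflected ansatz has a strictly better worst case exponent than every product ansatz of Setting~\ref{set:main}. For $d=k=2$ and $r=3$ the two exponents are $1/2$ and $1/3$.
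\item[(ii)] The two most obvious variants of $T$ do not have the mapping properties used above. With $v(\pi,0)$ in place of $v(\pi,-t/2)$, the operator is unbounded on $H^2$. With $v(\pi,-t)$, one has $\partial_t^2Tv=0$ on $\partial\Omega$, so $T$ does not map $H^r$ onto $H^r_D(\Omega)$ for $r>5/2$.
\end{itemize}
\end{remark}

\end{document}
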